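# ADDITIVE MEASURES OF COMPOUNDING COMPRESSION ERROR: A SIXTH-POWER LAW FOR LIPSCHITZ NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Layer-wise adaptive compression scores a profile by adding one error estimate per layer, although the errors of different layers interact. We determine how many additive scores it takes to capture this interaction. Consider a feed-forward network with Lipschitz nonlinearities and $q$ configurations per layer. Let $\mathcal E$ be the Lipschitz-weighted sum of the worst per-layer activation errors. Let $\Gamma$ be the sum of the worst per-layer weight errors in Frobenius norm, relative to the layers' operator norms. We prove that $O(q^2(1+\Gamma)^5\varepsilon^{-6})$ additive scores, read at a resolution that depends only on $q$, $\Gamma$ and $\varepsilon$, determine the output of every profile up to $\varepsilon\mathcal E$. The number does not otherwise depend on depth, width or data. The exponent 6 is optimal: with general, not necessarily coordinate-wise, nonlinearities, $\varepsilon^{-6}/\mathrm{polylog}(1/\varepsilon)$ scores can be necessary. If the weight errors are bounded only in operator norm, $\exp(\Omega(\varepsilon^{-2}))$ scores can be necessary. For fixed $q$, $\Gamma$ and $\varepsilon$, the scores also give profile selection on a minibatch within $\varepsilon\mathcal E$ of optimal, in time polynomial in the depth, even when arbitrary groups of layers must share a configuration.

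## 1 INTRODUCTION

Data-parallel training spends much of its time exchanging gradients, and compressing different layers by different amounts can save more than compressing them uniformly. A standard way to choose the amounts is to fill a table with one error estimate per layer and configuration. A dynamic program then trades the sum of the selected entries against the number of transmitted bits (Alimohammadi et al., 2024). The same approach is used for pruning (Frantar & Alistarh, 2022).

GenComp (Anonymous, 2027) asks what this table should contain. It compares errors measured on gradients and on activations, under several discrepancy measures. All of its variants are additive, and it leaves open how to capture the way errors compound under a specific profile. With $L$ layers and $q$ configurations, measuring every profile takes $q^L$ forward passes.

We ask whether additivity itself is the obstacle. Allow several tables, and let the predicted error be any function of their sums. Dynamic programming still applies, now with a vector state. Trivially $L$ tables suffice, since each can record the choice made in one layer. The question is whether the number must grow with the depth.

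We prove four results for the Lipschitz networks of Section 3, with accuracy measured relative to the additive error bound $\mathcal E$. **1)** For fixed $q$ and bounded total Frobenius error, $O(\varepsilon^{-6})$ tables determine the outputs of all profiles at any depth. They are built from $O(\varepsilon^{-2})$ counterexamples. **2)** The exponent 6 cannot be improved for general Lipschitz nonlinearities, even if only the size of the output error is to be predicted. **3)** The gradient-space condition is needed. Bounding activation errors and operator norms alone allows the number of tables to be exponential in $\varepsilon^{-2}$. **4)** Under the conditions of the first result, the tables give an approximation scheme for profile selection on a minibatch, including when one choice is reused at many depths.

## 2 RELATED WORK

**Additive and non-additive error models.** Malinovskii et al. (2024) justify a single table for small perturbations, under local smoothness and assumptions on the Hessian. Sieberling et al. (2025) show empirically that a smaller sum of layer errors need not give a better model. Their evolutionary search has a convergence guarantee for linear objectives. Yoshida & Ichikawa (2026) add pairwise terms to the surrogate. Houache et al. (2026) and Anonymous (2027, Theorem C.1) bound the output error from above by layer-wise quantities. Our guarantee is two-sided, holds for all profiles, and needs no differentiability. We know of no earlier depth-independent bound on the number of tables.

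**Techniques.** Refining a model with counterexamples follows weak regularity (Frieze & Kannan, 1999) and greedy reduced bases (Binev et al., 2011). Our lower bounds use signed hashing (Charikar et al., 2002), vertex rounding (Beck & Fiala, 1981), and Lipschitz extension from a separated set, as in Magen & Shamir (2023). Lemma B.2 combines an average-case analogue of a theorem of Malykhin & Ryutin (2017) on products of octahedra with the Rademacher projection from the theory of $K$-convexity (Pisier, 1982). The auxiliary search in Appendix C combines Maurey's sampling (Pisier, 1981) with tracking of a guide (Krasovskii & Subbotin, 1988), and resembles the greedy scheme of Mathieu & Schudy (2008).

## 3 PROBLEM SETUP AND ADDITIVE ERROR MEASURES

Write $[n]=\{1,\dots,n\}$, and let $|\cdot|$ be the Euclidean norm of a vector or the Frobenius norm of a matrix. The input $X$ has an arbitrary distribution, such as that of a cached minibatch. For a function $Y$ of the input, put $\|Y\|=(\mathbb E|Y|^2)^{1/2}$.

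Layer $\ell\in[L]$ is an affine map followed by a fixed map $\varphi_\ell$, which may mix coordinates and change the dimension. Its parameters are $(W_\ell,b_\ell)$ after an uncompressed update, and $(W_{\ell,k},b_{\ell,k})$ after an update compressed with configuration $k\in\mathcal C$, where $|\mathcal C|=q$. These parameters are arbitrary, so weight compression is covered too. Starting from $A_0=h_0^{\mathbf c}=X$, the uncompressed network and the network with profile $\mathbf c\in\mathcal C^L$ compute

$$A_\ell=\varphi_\ell(W_\ell A_{\ell-1}+b_\ell),\qquad z_\ell^{\mathbf c}=W_{\ell,c_\ell}h_{\ell-1}^{\mathbf c}+b_{\ell,c_\ell},\qquad h_\ell^{\mathbf c}=\varphi_\ell(z_\ell^{\mathbf c}).$$

The *compounding error* of a profile is $\mathrm{err}(\mathbf c)=\|h_L^{\mathbf c}-A_L\|$.

A single layer has two kinds of error:

$$\Delta_{\ell,k}=W_{\ell,k}-W_\ell,\qquad e_{\ell,k}=\Delta_{\ell,k}A_{\ell-1}+b_{\ell,k}-b_\ell.$$

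The first is the gradient error times the learning rate. The second is the activation error of the affine map on its cached input. Set

$$\alpha_\ell=\max_k|e_{\ell,k}|,\qquad \gamma_\ell=\max_k|\Delta_{\ell,k}|,\qquad \mathcal E=\sum_\ell\|\alpha_\ell\|,\qquad \Gamma=\sum_\ell\gamma_\ell .$$

We assume $0<\mathcal E<\infty$ and abbreviate $S=1+\Gamma$.

**Definition 1** (Additive error measure). An *additive error measure* is a table $\delta:[L]\times\mathcal C\to\mathbb R$ with $\sum_\ell\max_k|\delta(\ell,k)|\le1$. It gives a profile the score $\delta(\mathbf c)=\sum_\ell\delta(\ell,c_\ell)$.

**Definition 2** (Sufficient family). Two profiles are *$\tau$-matched* by a family of measures if each measure gives them scores at most $\tau$ apart. The family is *$(\varepsilon,\tau)$-sufficient* if $\|h_L^{\mathbf c}-h_L^{\mathbf c'}\|\le\varepsilon\mathcal E$ for all $\tau$-matched profiles $\mathbf c,\mathbf c'$.

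The tables may depend on the network and the data in any way, so every GenComp table is included after scaling. The resolution $\tau$ prevents a table from encoding the whole profile in its digits.

## 4 ERROR ESTIMATION FROM COUNTEREXAMPLES

**Depth windows.** Give layer $\ell$ the weight $\mu_\ell=(\|\alpha_\ell\|/\mathcal E+\gamma_\ell)/S$. These weights sum to one. Divide $[0,1)$ into consecutive half-open intervals $J_\ell$ of length $\mu_\ell$. Separately, divide $[0,1)$ into $M$ equal half-open *windows*. We use

$$p=\lceil60\,qS^2\varepsilon^{-2}\rceil,\qquad M=\lceil4000\,qS^3\varepsilon^{-4}\rceil,\qquad \tau=1/p. \tag{1}$$

**Algorithmic overview.** A *counterexample* is a pair of $\tau$-matched profiles whose outputs are more than $\varepsilon\mathcal E$ apart. Each counterexample yields one table per window. That table measures which of the two profiles a given profile resembles inside the window.

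> **Algorithm 1.** Start with no tables. While a counterexample $(\mathbf c,\mathbf c')$ exists, choose one and add, for every window $I$, the table
> $$\delta(\ell,k)=M\cdot\mathrm{length}(J_\ell\cap I)\cdot\big(\mathbf 1\{k=c_\ell\}-\mathbf 1\{k=c'_\ell\}\big).$$

These tables satisfy the normalization in Definition 1.

## 5 THEORETICAL GUARANTEES

We state the results here and prove them in the appendices.

**Assumption 3.** Every $\varphi_\ell$ is 1-Lipschitz, and every $W_\ell$ and $W_{\ell,k}$ has operator norm at most 1.

This is a normalization. Suppose the operator norms are at most $\sigma_\ell$ and $\varphi_\ell$ is $\Lambda_\ell$-Lipschitz, and let $C_\ell=\prod_{i>\ell}\sigma_i\Lambda_i$. Multiplying $h_\ell$ by $C_\ell$ and $z_\ell$ by $\Lambda_\ell C_\ell$ enforces the assumption and leaves the output unchanged. In the original units, $\mathcal E=\sum_\ell\Lambda_\ell C_\ell\|\alpha_\ell\|$ and $\Gamma=\sum_\ell\gamma_\ell/\sigma_\ell$. The usual telescoping argument gives $\mathrm{err}(\mathbf c)\le\mathcal E$.

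**A bounded number of measures captures compounding.**

**Theorem 4** (Upper bound). *Under Assumption 3, for every $\varepsilon\in(0,1]$, Algorithm 1 stops after fewer than $p$ counterexamples, however they are chosen. It returns an $(\varepsilon,1/p)$-sufficient family of*

$$O\big(q^2(1+\Gamma)^5\,\varepsilon^{-6}\big)$$

*additive error measures. The implied constant is absolute.*

One family therefore determines every 1-Lipschitz function of the output, including $\mathrm{err}$, up to $\varepsilon\mathcal E$. The proof uses the fact that only compression errors can increase the distance between two trajectories. Their distance thus has bounded variation over depth, even if each trajectory moves wildly. Within a typical window, the relative geometry of the counterexamples is almost fixed, and only $O(qS^2\varepsilon^{-2})$ nearly orthogonal profile differences can all have a large effect.

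**The exponent is sharp.**

**Theorem 5** (Lower bound). *There are constants $c_0,\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$ and $\tau\in(0,1]$, some network satisfying Assumption 3 has the following property. Every family of at most*

$$c_0\,\varepsilon^{-6}/\log^{15}(1/\varepsilon)$$

*additive error measures leaves two $\tau$-matched profiles with $|\mathrm{err}(\mathbf c)-\mathrm{err}(\mathbf c')|>\varepsilon\mathcal E$. The network has a single input, a scalar output, $q=2$ and $\Gamma=0$. Its depth depends on $\varepsilon$ and $\tau$.*

The first layers of this network select an address. In each of $n^2$ later phases, the address selects one of $n$ coordinates in which errors accumulate, with $n$ roughly $\varepsilon^{-2}$. Two addresses rarely share a coordinate, which allows all these moves to be 1-Lipschitz. Additive tables must serve all addresses at once, and we show that this takes order $n^3$ of them.

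**Gradient-space error cannot be ignored.** Theorem 4 uses both spaces considered by GenComp. Activation errors set the accuracy, and gradient errors in Frobenius norm control the number of tables. The operator norm cannot take the second role.

**Theorem 6** (Operator-norm errors). *There are constants $c_0,\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$ and $\tau\in(0,1]$, some network satisfying Assumption 3, with a single input, $q=2$ and $\sum_\ell\max_k\|\Delta_{\ell,k}\|_{\rm op}\le1$, has the following property. Every family of at most $\exp(c_0\varepsilon^{-2})$ additive error measures leaves two $\tau$-matched profiles with $|\mathrm{err}(\mathbf c)-\mathrm{err}(\mathbf c')|>\varepsilon\mathcal E$.*

**Selecting a profile that is reused.** Partition the layers arbitrarily into groups, for example the unrolled copies of each layer of a recurrent network. Given costs $\omega(\ell,k)$, call a profile *feasible* if it is constant on each group and $\sum_\ell\omega(\ell,c_\ell)$ is within a given budget.

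**Theorem 7** (Profile selection). *Fix $q$, $\varepsilon\in(0,1]$ and an upper bound on $\Gamma$. Suppose Assumption 3 holds, $X$ ranges over a finite minibatch, and a feasible profile exists. Let $\Phi$ be 1-Lipschitz for $\|\cdot\|$. A deterministic algorithm finds a feasible profile $\hat{\mathbf c}$ with*

$$\Phi(h_L^{\hat{\mathbf c}})\le\min_{\mathbf c\text{ feasible}}\Phi(h_L^{\mathbf c})+\varepsilon\mathcal E .$$

*It uses a number of layer evaluations, evaluations of $\Phi$, and real vector operations that is polynomial in $L$.*

## 6 LIMITATIONS, FUTURE WORK AND CONCLUSION

The results are structural, and we report no experiments. The scale $\mathcal E$ contains products of Lipschitz constants and can be much larger than the true error. Theorem 4 improves on the trivial $L$ tables only for very deep or unrolled networks, and the polynomial in Theorem 7 has a very large degree. The lower bounds use very deep networks, freely chosen parameter errors, and nonlinearities that mix coordinates. We do not know the optimal exponent for coordinate-wise ReLU, or the optimal dependence on $q$ and $\Gamma$. All statements concern the updated network, and none concerns the convergence of training.

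Within this model, the additive framework can capture compounding at any depth. For fixed $q\ge2$ and bounded $\Gamma$, the worst-case number of error measures it needs is $\varepsilon^{-6}$, up to logarithmic factors.

## A PROOF OF THE UPPER BOUND

### A.1 Preliminaries

Let $R=\sum_\ell\alpha_\ell$, a function of the input with $\|R\|\le\mathcal E$. We treat the uncompressed network as an extra profile with $\Delta=0$ and $e=0$. For two profiles, put $y_\ell=z_\ell^{\mathbf c}-z_\ell^{\mathbf c'}$ and $y_0=0$. Then $y_\ell=W_{\ell,c_\ell}(h_{\ell-1}^{\mathbf c}-h_{\ell-1}^{\mathbf c'})+s_\ell$, where

$$s_\ell=e_{\ell,c_\ell}-e_{\ell,c'_\ell}+(\Delta_{\ell,c_\ell}-\Delta_{\ell,c'_\ell})(h_{\ell-1}^{\mathbf c'}-A_{\ell-1}). \tag{2}$$

Assumption 3 gives

$$|y_\ell-s_\ell|\le|h_{\ell-1}^{\mathbf c}-h_{\ell-1}^{\mathbf c'}|\le|y_{\ell-1}|. \tag{3}$$

If $\mathbf c'$ is uncompressed, then $s_\ell=e_{\ell,c_\ell}$. Hence every $z_\ell^{\mathbf c}$ and $h_\ell^{\mathbf c}$ lies within $R$ of its uncompressed value. For arbitrary pairs it follows that $|y_\ell|\le2R$ and $|s_\ell|\le2(\alpha_\ell+\gamma_\ell R)$.

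The *variation* of a real sequence is the sum of the absolute values of its increments.

**Lemma A.1.** *For a fixed input and any four profiles, the sequence $\langle z_\ell^{\mathbf c}-z_\ell^{\mathbf c'},z_\ell^{\mathbf d}-z_\ell^{\mathbf d'}\rangle$ has variation at most $32R^2S$. The same holds with $h$ in place of $z$.*

*Proof.* The distance between two trajectories starts at zero. By (3), its increases total at most $\sum_\ell|s_\ell|\le2RS$. Since it is nonnegative, its variation is at most $4RS$. It is also at most $2R$, so its square has variation at most $16R^2S$. Now apply

$$2\langle x-x',u-u'\rangle=|x-u'|^2+|x'-u|^2-|x-u|^2-|x'-u'|^2.\qquad\square$$

**Lemma A.2.** *If $\|h_L^{\mathbf c}-h_L^{\mathbf c'}\|>r>0$, there are numbers $1\ge\lambda_1\ge\dots\ge\lambda_L\ge0$ with*

$$\lambda_\ell\|y_\ell\|\le r\quad\text{for all }\ell,\qquad r^2\le2\sum_\ell\lambda_\ell\,\mathbb E\langle y_\ell,s_\ell\rangle .$$

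*Proof.* Let $t$ be the first layer with $\|y_t\|>r$. Set $\lambda_\ell=1$ before $t$, $\lambda_t=r/\|y_t\|$, and $\lambda_\ell=0$ after $t$. For $\ell<t$, (3) gives

$$\|y_\ell\|^2-\|y_{\ell-1}\|^2\le\|y_\ell\|^2-\|y_\ell-s_\ell\|^2\le2\,\mathbb E\langle y_\ell,s_\ell\rangle .$$

By Cauchy–Schwarz and (3), $\mathbb E\langle y_t,s_t\rangle/\|y_t\|\ge\|y_t\|-\|y_t-s_t\|\ge r-\|y_{t-1}\|$. Therefore

$$2\lambda_t\,\mathbb E\langle y_t,s_t\rangle\ge2r(r-\|y_{t-1}\|)\ge r^2-\|y_{t-1}\|^2 .$$

Adding these inequalities proves the claim. $\square$

### A.2 Proof of Theorem 4

Suppose the algorithm processes $p$ counterexamples $(\mathbf c^i,\mathbf c'^i)$. Let $y^i,s^i,\lambda^i$ be the associated quantities, with $r=\varepsilon\mathcal E$ in Lemma A.2. Define

$$\theta^i_\ell(k)=\mathbf 1\{k=c^i_\ell\}-\mathbf 1\{k=c'^i_\ell\},\qquad g^i_\ell=\begin{pmatrix}1\\(h_{\ell-1}^{\mathbf c'^i}-A_{\ell-1})/R\end{pmatrix},\qquad B_{\ell,k}=\big(e_{\ell,k}\ \ R\Delta_{\ell,k}\big),$$

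with $0/0=0$. Then $|\theta^i_\ell|^2\le2$, $|g^i_\ell|^2\le2$ and $\|B_{\ell,k}\|\le\|\alpha_\ell\|+\gamma_\ell\mathcal E=\mathcal ES\mu_\ell$. Equation (2) becomes

$$s^i_\ell=\sum_k\theta^i_\ell(k)B_{\ell,k}\,g^i_\ell .$$

Put $U^i_\ell=\lambda^i_\ell\,y^i_\ell(g^i_\ell)^\top$ and $K_\ell(i,j)=\mathbb E\langle U^i_\ell,U^j_\ell\rangle$. Each $K_\ell$ is positive semidefinite, with diagonal entries at most $2\varepsilon^2\mathcal E^2$. For a fixed input,

$$\langle U^i_\ell,U^j_\ell\rangle=(\lambda^i_\ell\lambda^j_\ell)\,\langle y^i_\ell,y^j_\ell\rangle\,\langle g^i_\ell,g^j_\ell\rangle .$$

The three factors are bounded in absolute value by $1$, $4R^2$ and $2$. By Lemmas A.1 and A.2, their variations are at most $1$, $32R^2S$ and $32S$. The product thus has variation at most $200R^2S$, and each sequence $K_\ell(i,j)$ has variation at most $200\,\mathcal E^2S$.

We now bound the following quantity from both sides:

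$$Q=\sum_\ell\mu_\ell\sum_k\Big\|\frac1p\sum_i\theta^i_\ell(k)U^i_\ell\Big\|^2=\frac1{p^2}\sum_\ell\mu_\ell\sum_{i,j}\langle\theta^i_\ell,\theta^j_\ell\rangle K_\ell(i,j).$$

**Lower estimate.** Average Lemma A.2 over $i$ and apply Cauchy–Schwarz twice:

$$\varepsilon^2\mathcal E^2\le2\sum_{\ell,k}\mathbb E\Big\langle\frac1p\sum_i\theta^i_\ell(k)U^i_\ell,\;B_{\ell,k}\Big\rangle\le2\,\mathcal ES\sqrt{qQ}.$$

Hence $Q\ge\varepsilon^4\mathcal E^2/(4qS^2)$.

**Upper estimate.** View $\theta^i$ and $K$ as step functions on $[0,1)$, taking their layer-$\ell$ values on $J_\ell$. For a window $I$, put $G_I(i,j)=\int_I\langle\theta^i,\theta^j\rangle$.

For $i<j$, the number $MG_I(i,j)$ is the score difference of pair $j$ under the table built from pair $i$ and window $I$. Pair $j$ was $\tau$-matched, so this number has absolute value at most $1/p$. The diagonal entries of $MG_I$ are at most 2. Summing along rows gives $\|G_I\|_{\rm op}\le3/M$.

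Let $K_I$ be any value of $K$ on $I$. Since it is positive semidefinite,

$$\sum_I\langle G_I,K_I\rangle\le\sum_I\frac3M\operatorname{tr}K_I\le6p\,\varepsilon^2\mathcal E^2 .$$

For each $(i,j)$, the oscillations of $K(i,j)$ on the windows sum to at most its variation. Replacing $K$ by $K_I$ on every window therefore changes $\int_0^1\langle\theta^i,\theta^j\rangle K(i,j)$ by at most $(2/M)\cdot200\,\mathcal E^2S$. By (1),

$$Q\le\frac{6\varepsilon^2\mathcal E^2}{p}+\frac{400\,\mathcal E^2S}{M}\le\frac{\varepsilon^4\mathcal E^2}{5qS^2}.$$

This contradicts the lower estimate. The algorithm thus stops with at most $(p-1)M$ tables, and its stopping condition is $(\varepsilon,\tau)$-sufficiency. $\square$

## B PROOFS OF THE LOWER BOUNDS

### B.1 Preliminaries

Throughout, $\mathcal C=\{0,1\}$ and configuration 0 is uncompressed. Expectations over finite index sets are uniform averages, and $\mathbf e_i$ denotes a standard basis vector. We use two published results.

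- **Kirszbraun (1934).** A 1-Lipschitz map from a subset of one Euclidean space to another has a 1-Lipschitz extension to the whole space.
- **Pinelis (1994).** If $Z_l$ are independent centered Euclidean random vectors with $|Z_l|\le1$ and $\sum_l\mathbb E|Z_l|^2\le1$, then $\Pr(|\sum_lZ_l|\ge t)\le2\exp(-t^2/(2+2t/3))$.

**Address layers.** Both networks start from $X=0\in\mathbb R^r$ with $r$ layers whose weights are identities. Layer $i$ has bias $0$ in configuration 0 and bias $\mathbf e_i/r$ in configuration 1. These layers contribute 1 to $\mathcal E$. Their nonlinearities are identities, except for the last one, which we specify in each construction.

By Hoeffding's inequality, a Hamming ball of radius $r/4$ contains at most an $e^{-r/8}$ fraction of $\{0,1\}^r$. Greedy packing therefore gives at least $e^{r/8}$ reachable states $x_0=0,x_1,x_2,\dots$ with

$$|x_a-x_{a'}|^2\ge\frac1{4r}\qquad(a\ne a'). \tag{4}$$

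We call the index $a$ an *address*.

**Rigid matrices.** Call a sign matrix $F$, with rows $a\in[N]$ and columns $\ell\in\Omega$, *$(m,\beta)$-rigid* if $\mathbb E_{a,\ell}|F(a,\ell)-B(a,\ell)|\ge\beta$ for every real matrix $B$ of rank at most $m$. Repeating all columns equally often preserves this property, since it applies to each copy.

**Lemma B.1.** *Let $\Omega$ be a set of layers, let $F$ be $(m,\beta)$-rigid, and suppose $|\Omega|\ge6m^2/(\tau\beta)$, where $m\ge1$ and $\tau\le1$. For any $m$ additive error measures, there are a row $a$ and choices $\mathbf c,\mathbf c'\in\{0,1\}^\Omega$ such that*

$$\mathbb E_\ell\,(c_\ell-c'_\ell)F(a,\ell)\ge\beta/2$$

*and any common completion outside $\Omega$ makes $\mathbf c,\mathbf c'$ $\tau$-matched.*

*Proof.* Put $d_i(\ell)=\delta_i(\ell,1)-\delta_i(\ell,0)$, so that $\sum_\ell|d_i(\ell)|\le2$. Let $H\subseteq\Omega$ contain the layers where some $|d_i(\ell)|$ exceeds $\tau/m$. Then $|H|\le2m^2/\tau$. Let $V\subseteq\mathbb R^\Omega$ be spanned by the vectors $d_i\mathbf 1_{\Omega\setminus H}$.

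By rigidity, some row $a$ has average absolute distance at least $\beta$ from $V$. By $\ell_1$–$\ell_\infty$ duality, the maximum of $\mathbb E_\ell\,\theta_\ell F(a,\ell)$ over $[-1,1]^\Omega\cap V^\perp$ is at least $\beta$. Choose a maximizing vertex. At most $m$ of its coordinates differ from $\pm1$.

Set those coordinates, and the coordinates in $H$, to zero. The result has the form $\mathbf c-\mathbf c'$. Its inner product with each $d_i$ is at most $m\cdot\tau/m$ in absolute value. The objective has fallen by at most $(m+|H|)/|\Omega|\le\beta/2$. $\square$

### B.2 Proof of Theorem 5

Let $n$ be large, $T=n^2$ and $N=n^7$. There are $T$ *phases*, divided into $n$ consecutive *rounds* of $n$ phases. Each address $a\in\{0,\dots,N\}$ receives, for each phase $j$, a vector $w_j(a)\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$. Two addresses *collide* in a phase if their vectors use the same coordinate.

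**Lemma B.2.** *For large $n$, the vectors can be chosen so that:*

1. *any two distinct addresses collide at most $\kappa=\lceil20\log_2n\rceil$ times in each round;*
2. *the matrix $F(a,(j,\xi))=\langle w_j(a),\xi\rangle$, with $a\in[N]$, $j\in[T]$ and $\xi\in\{\pm1\}^n$, is $(\lfloor n^3/10\rfloor,\beta)$-rigid for $\beta=(\ln n)^{-3/2}/1100$.*

*Proof.* Choose all vectors independently and uniformly. A given pair collides at least $\kappa$ times in a given round with probability at most $\binom n\kappa n^{-\kappa}\le2^{1-\kappa}$. A union bound over $O(n^{15})$ choices shows that the first property holds with probability $1-o(1)$.

*A fixed projection.* Let $P$ be an orthogonal projection on $(\mathbb R^n)^T$ whose kernel has dimension at most $n^3/10$. Let $w=(w_1,\dots,w_T)$ belong to one address. Then $|w|^2=T$ and $\mathbb E\,ww^\top=I/n$, so $\mathbb E\langle w,(I-P)w\rangle\le T/10$. By Markov's inequality, $\langle w,Pw\rangle\ge T/2$ with probability at least $4/5$.

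The block $(Pw)_j=\sum_lP_{jl}w_l$ is a sum of independent centered vectors of norm at most 1, and

$$\sum_l\mathbb E|P_{jl}w_l|^2=\frac1n\sum_l|P_{jl}|^2=\frac1n\operatorname{tr}P_{jj}\le1 .$$

By Pinelis's inequality, its norm exceeds $10\ln n$ with probability at most $2n^{-10}$. So with probability at least $1/2$, we have both $\langle w,Pw\rangle\ge T/2$ and $\max_j|(Pw)_j|\le10\ln n$. By Hoeffding's inequality, at least $N/4$ addresses in $[N]$ satisfy both bounds, except with probability $e^{-N/8}$.

*All projections.* These projections have a $1/T$-net in operator norm with at most $(1+2T)^{n^6}$ elements. Since $N=n^7$, a union bound covers the net. Passing to a nearest net point changes both quantities by at most 1. We may thus fix vectors that have the first property and such that, for every such $P$, at least $N/4$ addresses in $[N]$ satisfy

$$\langle w(a),Pw(a)\rangle\ge T/4,\qquad\max_j|(Pw(a))_j|\le11\ln n. \tag{5}$$

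*Rigidity.* Let $B$ have rank at most $n^3/10$, and put $D(j,\xi)=\mathbb E_a|(F-B)(a,(j,\xi))|$. Replacing by zero each column with $D>1$ increases neither the rank nor the error. So assume $D\le1$.

Define $\hat B(a)=\big(\mathbb E_\xi[B(a,(j,\xi))\,\xi]\big)_{j\in[T]}$. These vectors are images of the rows of $B$ under one linear map, so they span at most $n^3/10$ dimensions. The same map sends row $a$ of $F$ to $w(a)$. Let $P$ project onto the orthogonal complement of that span. Put $u(a)=Pw(a)$ if $a$ satisfies (5), and $u(a)=0$ otherwise. With $Z(j,\xi)=\max_a|\langle\xi,u_j(a)\rangle|$,

$$\frac1{16}\le\frac1T\,\mathbb E_a\langle w(a)-\hat B(a),u(a)\rangle=\mathbb E_{a,j,\xi}\big[(F-B)(a,(j,\xi))\,\langle\xi,u_j(a)\rangle\big]\le\mathbb E_{j,\xi}[DZ].$$

Let $t=55(\ln n)^{3/2}$. Hoeffding's inequality and (5) give $\Pr(Z>t)\le2Nn^{-12.5}$, and always $Z\le11\sqrt n\ln n$. Since $D\le1$, we obtain $1/16\le t\,\mathbb ED+o(1)$. For large $n$ this gives $\mathbb ED\ge1/(20t)=\beta$. $\square$

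The next lemma stores the address as a point whose distances to the other addresses shrink at each collision. For a given pair $a\ne a'$, let $\chi_j\in\{0,1\}$ indicate a collision in phase $j$.

**Lemma B.3.** *For every $\rho>0$ there are Euclidean points $v_j(a)$ such that, for all $a\ne a'$, the numbers $d_j=|v_j(a)-v_j(a')|^2/(4\rho^2)$ satisfy*

$$1\le d_j\le5\kappa n\quad(j\le T),\qquad d_j-d_{j+1}\ge\frac1T+\chi_j+\chi_{j+1}\quad(j<T).$$

*Proof.* Write $j=un+i$ with $0\le u<n$ and $1\le i\le n$, and prescribe

$$d_j=5\kappa n-3\kappa u-\frac jT-\sum_{l=un+1}^{j-1}(\chi_l+\chi_{l+1}).$$

Within a round, the required decrease holds with equality. At the end of a round it holds because $\sum_{l=un+1}^{(u+1)n}(\chi_l+\chi_{l+1})\le2\kappa+1\le3\kappa$.

To realize these distances, rewrite

$$d_j=\Big[5\kappa n-3\kappa u-\frac jT-2(i-1)\Big]+\sum_{l=un+1}^{j-1}\big((1-\chi_l)+(1-\chi_{l+1})\big).$$

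The bracket is at least 1 and does not depend on the pair, so it is the squared distance of a regular simplex. Each $1-\chi_l$ is also a squared Euclidean distance: send an address that uses coordinate $k$ in phase $l$ to $\mathbf e_k/\sqrt2$. Take the orthogonal sum of these configurations and scale it by $2\rho$. $\square$

**The network.** Take $r=\lceil8\ln(N+1)\rceil$ address layers and $\rho=(80\kappa nr)^{-1/2}$. The last address layer has the nonlinearity

$$x_a\longmapsto(v_1(a),0),\qquad0\in\mathbb R^n.$$

This is 1-Lipschitz on the addresses, by (4) and $4\rho^2d_1\le1/(4r)$. We extend it, and the maps below, by Kirszbraun's theorem.

Let $\Xi$ be a multiset containing every vector of $\{\pm1\}^n$ equally often. Phase $j$ has one layer for each $\xi\in\Xi$, with identity weights. Configuration 0 has zero bias, and configuration 1 adds $\rho\xi/(T|\Xi|)$ to the second component of the state. Thus $\Gamma=0$ and $\mathcal E=1+\rho\sqrt n\le2$.

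Only the last layer of a phase has a nontrivial nonlinearity. We define it on the states $(v_j(a),y)$ in which the coordinate of $y$ used by $w_j(a)$ has absolute value at most $\rho$, and all other coordinates have absolute value at most $\rho/T$. For $j<T$, it is

$$(v_j(a),y)\longmapsto\big(v_{j+1}(a),\ \langle w_j(a),y\rangle\,w_{j+1}(a)\big). \tag{6}$$

We check that (6) is 1-Lipschitz. This is clear for two states with the same address. For different addresses, put $t=\langle w_j(a),y\rangle$ and $t'=\langle w_j(a'),y'\rangle$.

- If $\chi_j=\chi_{j+1}=0$, the second components have squared distance $t^2+t'^2$ after the map. Before the map, their squared distance is at least $(|t|-\rho/T)_+^2+(|t'|-\rho/T)_+^2\ge t^2+t'^2-4\rho^2/T$.
- Otherwise, their squared distance after the map is at most $4\rho^2$.

In both cases the increase is at most $4\rho^2(1/T+\chi_j+\chi_{j+1})$. By Lemma B.3, the squared distance between the first components falls by at least as much.

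For $j=T$, the nonlinearity outputs $\rho+\langle w_T(a),y\rangle$ if $a\ne0$, and $0$ if $a=0$. It is 1-Lipschitz on each address. Its values lie in $[0,2\rho]$ and distinct addresses are at least $2\rho$ apart, so it is 1-Lipschitz on its whole domain.

**The compounding error.** Suppose the first $r$ choices produce $x_a$. By induction, the state enters phase $j$ as $(v_j(a),t\,w_j(a))$ with $|t|\le(j-1)\rho/T$. Indeed, the phase changes each coordinate by at most $\rho/T$, so the state lies in the domain of the next nonlinearity. The uncompressed network has address 0 and output 0. For $a\in[N]$ and $\Omega=[T]\times\Xi$, we therefore get

$$\mathrm{err}(\mathbf c)=\rho+\rho\,\mathbb E_{\ell\in\Omega}\,c_\ell F(a,\ell).$$

Choose $\Xi$ large enough for Lemma B.1 with $m=\lfloor n^3/10\rfloor$. Any $m$ measures then leave two $\tau$-matched profiles, with a common address, whose errors differ by at least

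$$\frac{\rho\beta}2=\Omega\big(n^{-1/2}(\ln n)^{-5/2}\big).$$

For $n=\lfloor c_1\varepsilon^{-2}/\ln^5(1/\varepsilon)\rfloor$ with a small absolute constant $c_1$, this exceeds $2\varepsilon\ge\varepsilon\mathcal E$. Finally, $m=\Omega(\varepsilon^{-6}/\log^{15}(1/\varepsilon))$. $\square$

### B.3 Proof of Theorem 6

First, for $N\ge3$, the matrix $F(a,\xi)=\xi_a$ with $\xi\in\{\pm1\}^N$ is $(\lfloor N/20\rfloor,1/40)$-rigid. Otherwise, by Markov's inequality, at least half of all $\xi$ would be within Hamming distance $N/20$ of the sign pattern of a vector in a fixed subspace of dimension at most $N/20$. Here zero counts as positive. These patterns have VC dimension at most $N/20$. By the Sauer–Shelah lemma, their number is at most $\sum_{i\le N/20}\binom Ni\le2^{0.29N}$. The same sum bounds the size of each Hamming ball. This would give $2^{N-1}\le2^{0.58N}$, which is false.

Take $r$ address layers and $N=\lceil e^{r/8}\rceil-1$. End them with the map $x_0\mapsto0$ and $x_a\mapsto\mathbf e_a/(4\sqrt r)\in\mathbb R^N$. It is 1-Lipschitz by (4), and we extend it by Kirszbraun's theorem.

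Let $\Omega$ consist of enough copies of $\{\pm1\}^N$ for Lemma B.1, and put $\gamma=1/|\Omega|$. For each $\xi\in\Omega$, add a layer with no bias, identity nonlinearity, and weights

$$W_{\ell,0}=e^{-\gamma}I,\qquad W_{\ell,1}=e^{-\gamma}\operatorname{diag}(e^{\gamma\xi_1},\dots,e^{\gamma\xi_N}).$$

Both matrices have operator norm at most 1, and their difference has operator norm at most $\gamma$. The uncompressed activations vanish, so $\mathcal E=1$. For an address $a\ne0$,

$$\mathrm{err}(\mathbf c)=\frac1{4\sqrt r}\exp\big(-1+\mathbb E_{\ell\in\Omega}\,c_\ell F(a,\ell)\big).$$

The exponent is at least $-2$. By Lemma B.1, any $\lfloor N/20\rfloor$ measures leave two $\tau$-matched profiles whose errors differ by at least $e^{-2}/(320\sqrt r)$. Take $r=\lfloor c_1\varepsilon^{-2}\rfloor$ with $c_1$ small. $\square$

## C PROOF OF THEOREM 7

We first give a way to search for counterexamples. The groups play no role in this step.

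**Lemma C.1.** *Given $m$ measures and $\zeta>0$, let $K=\lceil16(S+m)^2/\zeta^2\rceil$. One can list at most $(Lq+1)^{4K}$ profiles, using $O(Lq)$ layer evaluations for each, so that every profile is $\zeta$-matched to a listed profile whose output is within $\zeta\mathcal E$ of its own.*

*Proof.* Use states $x=(h,u)$, where $u\in\mathbb R^m$ holds the partial scores, with Hilbert norm $\|x\|_*^2=\|h\|^2/\mathcal E^2+|u|^2$. For each input, let $\bar h$ be the projection of $h$ onto the ball of radius $R$ around $A_{\ell-1}$. Define

$$f_{\ell,k}(x)=\big(\varphi_\ell(W_{\ell,k}\bar h+b_{\ell,k}),\ u+(\delta_i(\ell,k))_i\big),\qquad f_\ell(x)=\big(\varphi_\ell(W_\ell\bar h+b_\ell),\ u\big).$$

These maps are 1-Lipschitz, and by Appendix A.1 the projection does not alter the trajectory of any profile. For all $x$,

$$\|f_{\ell,k}(x)-f_\ell(x)\|_*\le\nu_\ell:=S\mu_\ell+\sum_i\max_k|\delta_i(\ell,k)|,\qquad\nu:=\sum_\ell\nu_\ell\le S+m .$$

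Put $\pi_\ell=\min\{1,K\nu_\ell/\nu\}$. A set $\mathcal T$ of layers with $\pi_\ell>0$, together with labels $k_\ell$, defines a guide starting at $\tilde x_0=(X,0)$:

$$\tilde x_\ell=f_\ell(\tilde x_{\ell-1})+\begin{cases}\pi_\ell^{-1}\big(f_{\ell,k_\ell}(\tilde x_{\ell-1})-f_\ell(\tilde x_{\ell-1})\big),&\ell\in\mathcal T,\\0,&\ell\notin\mathcal T.\end{cases}$$

From the guide, build a profile with trajectory $\hat x$ by choosing, at each layer, the $k$ that minimizes $\|f_{\ell,k}(\hat x_{\ell-1})-\tilde x_\ell\|_*$. Ties are broken in a fixed order. List these profiles for all labelled sets with $|\mathcal T|\le4K$.

Fix a profile $\mathbf c$ with trajectory $x$. Put each layer in $\mathcal T$ independently with probability $\pi_\ell$, and give it the label $c_\ell$. Given the earlier choices, $\tilde x_\ell$ has mean $f_{\ell,c_\ell}(\tilde x_{\ell-1})$ and variance at most $\nu_\ell\nu/K$. Since $f_{\ell,c_\ell}$ is 1-Lipschitz,

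$$\mathbb E\|x_\ell-\tilde x_\ell\|_*^2\le\mathbb E\|x_{\ell-1}-\tilde x_{\ell-1}\|_*^2+\nu_\ell\nu/K .$$

The same recursion holds for $\hat x$, because $\hat x_{\ell-1}$ depends only on the earlier choices and the selected $k$ does at least as well as $c_\ell$. Both final expectations are thus at most $\nu^2/K$, and $\mathbb E|\mathcal T|\le K$. By Markov's inequality, some outcome has all three quantities within four times these bounds. Its profile is listed, and $\|x_L-\hat x_L\|_*\le4\nu/\sqrt K\le\zeta$. $\square$

*Proof of Theorem 7.* Run Algorithm 1 with accuracy $\varepsilon/2$ and the corresponding $\tau$. At each iteration, look for counterexamples only within the list of Lemma C.1, with $\zeta=\min\{\tau,\varepsilon\}/4$. By Theorem 4, the number of iterations and the number $m$ of tables are bounded independently of $L$.

When the list has no counterexample, the family is $(\varepsilon,\tau/2)$-sufficient. Indeed, two $\tau/2$-matched profiles have $\tau$-matched neighbours in the list, so their outputs differ by at most $(\varepsilon/2+2\zeta)\mathcal E\le\varepsilon\mathcal E$.

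Round all table entries down to multiples of $\tau/(2L)$. Profiles with equal rounded scores are then $\tau/2$-matched. Process the groups one at a time, keeping a cheapest partial assignment for each vector of rounded partial scores. There are $O(L/\tau)^m$ such vectors.

The retained profile with the same rounded scores as an optimal feasible profile costs no more than that profile, and its output is within $\varepsilon\mathcal E$. Evaluate $\Phi$ on all retained profiles within the budget, and return the best. $\square$
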